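# MOMENTUM AND COOLDOWN MAKE SUBGRADIENT METHODS OPTIMAL IN BOTH CURVATURE AND MIXING TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent paper [1] shows that stochastic gradient descent with momentum (SGDM), fed with independent samples, finds a $(\mu,\epsilon)$-$L_2$-regularized stationary point of a $\rho$-weakly convex function in $\mathcal O(\mu^{1/2}\epsilon^{-4}+\rho^2\mu^{-1/2})$ iterations. We improve this rate and remove the independence hypothesis, keeping the same update rule. On a stream of weakly convex losses with mixing time $\tau$, SGDM with a suitable nonincreasing learning rate needs

$$\mathcal O\Big(\tau\Big[\min\{\rho,\mu^{1/2}\}\,\epsilon^{-4}+\rho\,\epsilon^{-2}+\epsilon^{-2}\log^2(2+\mu/\rho^2)\Big]\Big)$$

iterations. With $\tau=1$, the bound holds under the assumptions of [1]. For $\mu\gg\rho^2$ the dependence on $\mu$ drops from polynomial to polylogarithmic, and stationarity is certified by a single subgradient instead of an average. A lower bound for zero-respecting algorithms matches the leading term in every parameter. The results cover constant, decaying and AMSGrad learning rates, and they do not require a bounded loss.

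## 1 INTRODUCTION

Consider the problem

$$\min_{w\in\mathbb R^d} f(w):=\mathbb E_{Z\sim\mathcal D}[\ell(w;Z)],$$

where the loss is Lipschitz and $f$ is $\rho$-weakly convex, that is, $f+\frac\rho2\|\cdot\|^2$ is convex. Convex Lipschitz losses of smooth models are the standard example. Given data $z_1,z_2,\dots$ and subgradients $\hat g_t=\hat g(w_t;z_t)\in\partial\ell(w_t;z_t)$, SGDM starts from $m_0=w_1=0$ and iterates

$$m_t=(1-\beta)m_{t-1}+\beta\hat g_t,\qquad w_{t+1}=w_t-\eta_tm_t. \tag{1}$$

We study exactly this recursion, with constant $\beta$.

### 1.1 Motivation

For general Lipschitz objectives, the optimal cost of $(\delta,\epsilon)$-Goldstein stationarity is of order $\delta^{-1}\epsilon^{-3}$ [8; 19]. The stochastic methods of [8; 17; 23] attain it by randomizing, clipping or restarting the update. The paper [1] obtains the corresponding rate $\mu^{1/2}\epsilon^{-4}$, where $\mu=\epsilon^2/\delta^2$, for the plain recursion (1) under a relaxed criterion. Three issues remain.

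- **Small radii.** The lower bound in [1] assumes $\rho\ge\mu^{1/2}$. For a fixed objective and accuracy, this fails once $\delta<\epsilon/\rho$, yet the upper bound keeps growing like $1/\delta$.
- **Dependent data.** The analysis needs a conditionally unbiased subgradient at every step, which a Markov chain does not supply. Subgradients are discontinuous, so a small learning rate does not make their bias small.
- **Bounded losses.** The results for decaying and adaptive learning rates assume a bounded loss, and [1] asks whether this can be avoided.

### 1.2 Our contribution

- **Results without cooldown.** Theorem 1 extends the guarantee of [1] to mixing data. The cost is a factor $\tau$, with no logarithm and no reduction of the admissible range of $\rho$.
- **Results with cooldown.** Theorem 2 shows that $K$ stages of learning rate halving multiply the admissible $\mu$ by order $4^K/K^2$. The error grows by a constant independent of $K$. Corollary 1 then gives the rate in the abstract.
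- **Decaying and adaptive learning rates.** Both theorems apply to these schedules without a bounded loss.
- **Lower bounds.** Theorem 3 shows that the leading term is optimal in $\tau,\rho,\mu,\epsilon$, the Lipschitz constant and the initial gap.

## 2 PRELIMINARIES

### 2.1 Notation and definitions

Write $[a:b]=\{a,\dots,b\}$, $f^*=\inf f$ and $\mathcal F_t=\sigma(z_1,\dots,z_t)$. The letters $C,c$ denote positive universal constants that may change between occurrences. The Clarke subdifferential is $\partial f$, and $\partial_\delta f(w)=\operatorname{conv}\bigcup_{\|v-w\|\le\delta}\partial f(v)$. Weak convexity implies, for $p\in\partial f(y)$,

$$B(w;y,p):=f(w)-f(y)-\langle p,w-y\rangle+\tfrac\rho2\|w-y\|^2\ge0 .$$

### 2.2 Two stationarity criteria

**Definition 1 ($L_2$-regularized stationarity [1]).** For $\mu>0$,

$$\|\partial_{+\mu}f(w)\|^2:=\inf\big\{\|\mathbb Eg\|^2+\mu\,\mathbb E\|v-w\|^2\big\},$$

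where the infimum is over random pairs $(v,g)$ with $g\in\partial f(v)$.

**Definition 2 (Single-point stationarity).**

$$\|\partial^\circ_{+\mu}f(w)\|^2:=\inf\big\{\|p\|^2+\mu\|y-w\|^2:\ y\in\mathbb R^d,\ p\in\partial f(y)\big\}.$$

Both quantities are nondecreasing in $\mu$, and $\|\partial_{+\mu}f(w)\|\le\|\partial^\circ_{+\mu}f(w)\|$. The second criterion allows no cancellation between subgradients at different points.

### 2.3 Key assumptions

**Assumption 1 (Objective).** Each $\ell(\cdot;z)$ is $G$-Lipschitz, $f$ is $\rho$-weakly convex with $\rho>0$, and $f(w_1)-f^*\le\Delta$.

**Assumption 2 (Data).** One of the following holds.

(a) The $z_t$ are i.i.d. with law $\mathcal D$, and $\mathbb E\hat g(w;Z)\in\partial f(w)$ for all $w$. In this case set $\tau=1$.

(b) Each $\ell(\cdot;z)$ is $\rho$-weakly convex. For all $s\ge0$ and $k\ge1$, the law of $z_{s+k}$ given $\mathcal F_s$ is almost surely within total variation distance $\phi_k$ of $\mathcal D$. For some integer $\tau\ge1$,

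$$\textstyle\sum_k\phi_k\le\tau,\qquad\sum_kk\phi_k\le\tau^2.$$

Assumptions 1 and 2(a) are those of [1, Theorem 1]. A Markov chain with stationary law $\mathcal D$ and mixing time $t_{\rm mix}$ has $\phi_k\le2^{-\lfloor k/t_{\rm mix}\rfloor}$ from any initial state, so it meets the mixing condition in (b) with $\tau=2t_{\rm mix}$.

**Assumption 3 (Base learning rates).** The numbers $\gamma_1\ge\dots\ge\gamma_{2N}$ are such that $\gamma_t$ is a measurable function of $\hat g_1,\dots,\hat g_t$. For constants $\eta>0$ and $A\ge1$,

$$\rho\tau\max\{\eta,\gamma_1\}\le1,\qquad\sum_{t\le N}\gamma_t\le A\eta N,\qquad \frac\eta A\le\gamma_t\le\eta\ \ \text{for }t\in[N:2N].$$

The constant rate $\gamma_t=\eta\le1/(\rho\tau)$ has $A=1$. Section 3.4 gives other examples.

## 3 ALGORITHM AND ANALYSIS

### 3.1 SGDM with a randomly timed cooldown

> **Algorithm 1.** Input: $\beta$, $N$, $K$ and the base rates. Set $n=\lceil1/\beta\rceil$.
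>
> Draw $S$ uniformly from $[N+1:2N]$, independently of the data. Run (1) with $\eta_t=\gamma_t$ for $t\le S$.
>
> **Option I (no cooldown).** Output $w_S$.
>
> **Option II (cooldown).** Continue (1) through $K$ consecutive stages, the first beginning at index $S$. Stage $k$ has $2n_k$ indices and uses $\eta_t=2^{1-k}\gamma_S$, where $n_k=n\min\{k^2,K\}$. Output $w_T$, where $T\le2N+2K^2n$ is the last index of stage $K$.

The momentum is never reset and no sample is discarded. Our bounds are stated in terms of

$$\mathcal R:=\frac{\Delta}{\eta N}+\tau\beta G^2 .$$

### 3.2 Results without cooldown

**Theorem 1.** *Let Assumptions 1–3 hold, with $\tau\beta\le\frac12$ and $N\ge n$. For every $\mu\le\beta^2/\eta^2$, Option I satisfies*

$$\mathbb E\|\partial_{+\mu}f(w_S)\|^2\le CA^2\mathcal R .$$

The proof is in Appendix C.2. Under Assumption 2(a) with a constant rate, this is [1, Theorem 1] up to constants and the law of $S$.

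**Remark 1.** The classical treatment of dependent data compares $w_t$ with $w_{t-\tau}$ [12]. Their distance can be of order $\tau\eta G$, which is too coarse here. Momentum changes the velocity by only $\mathcal O(\beta\eta G)$ per step, so linear extrapolation from time $t-\tau$ predicts $w_t$ within $\mathcal O(\tau^2\beta\eta G)$. This gains the factor $\tau\beta\approx\epsilon^2/G^2$ that the proof needs. We apply the prediction only to loss values, which are Lipschitz.

### 3.3 Results with cooldown

**Theorem 2.** *Under the conditions of Theorem 1, suppose also that $\rho\eta\le\beta/200$. For every $K\ge1$ and every*

$$\mu\le\frac{4^K}{9K^2}\cdot\frac{\beta^2}{\eta^2},$$

*the last iterate of Option II satisfies*

$$\mathbb E\|\partial^\circ_{+\mu}f(w_T)\|^2\le CA^4\mathcal R .$$

The proof is in Appendix C.3. Losing a constant factor in every stage would restore a power of $\mu$. We show that stage $k$ loses only a factor $1+C\theta_k$, where $\sum_k\theta_k\le3$. The two theorems give the main complexity bound.

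**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $\mu>0$ and $0<\epsilon\le G$. Put $c_A=c/A^4$ with $c$ sufficiently small, and choose*

$$\beta=\frac{c_A\epsilon^2}{\tau G^2},\qquad \eta=\min\Big\{\frac{\beta}{\min\{\sqrt\mu,200\rho\}},\frac1{\rho\tau}\Big\},\qquad N=n+\Big\lceil\frac{\Delta}{c_A\eta\epsilon^2}\Big\rceil .$$

*Take any base rates satisfying Assumption 3. Use Option I if $\sqrt\mu\le200\rho$, and otherwise Option II with $K=\lceil\log_2(2+\mu/\rho^2)\rceil$. The output $\hat w$ satisfies $\mathbb E\|\partial_{+\mu}f(\hat w)\|^2\le\epsilon^2$ after*

$$\mathcal O\left(\tau\left[\frac{\min\{\rho,\sqrt\mu\}\,\Delta G^2}{\epsilon^4}+\frac{\rho\Delta}{\epsilon^2}+\frac{G^2}{\epsilon^2}\log^2\Big(2+\frac\mu{\rho^2}\Big)\right]\right) \tag{2}$$

*iterations. The hidden constant is polynomial in $A$.*

**Remark 2.** Retuning [1, Theorem 1] already replaces its term $\rho^2\mu^{-1/2}$ by $\rho\Delta/\epsilon^2$. For independent data, the gain in (2) lies in the leading term. Take $\tau=\rho=G=\Delta=1$ and $\mu=\epsilon^2/\delta^2$. At $\delta=\epsilon^k$ with $k>1$, the bound of [1] is $\mathcal O(\epsilon^{-3-k})$, whereas (2) is $\mathcal O(\epsilon^{-4})$. It stays $\mathcal O(\epsilon^{-4})$ down to $\delta=e^{-1/\epsilon}$.

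**Remark 3.** Theorem 2 also controls the unrelaxed Goldstein criterion. For any $p\in\partial f(y)$,

$$\operatorname{dist}(0,\partial_\delta f(w))\le\|p\|+G\|y-w\|^2/\delta^2 .$$

Use Option II with $\eta=\beta/(200\rho)$ and $\mu=G\epsilon/\delta^2$. Then $\mathbb E\operatorname{dist}(0,\partial_\delta f(w_T))\le2\epsilon$ after $\mathcal O\big(\tau\rho\Delta G^2\epsilon^{-4}+\tau G^2\epsilon^{-2}\log^2(2+G/(\rho\delta))\big)$ iterations.

### 3.4 Results under decaying and adaptive learning rates

Let $\rho\tau\eta\le1$. After being capped at $1/(\rho\tau)$, both schedules below satisfy Assumption 3.

- **Decaying rates.** The choice $\gamma_t=\eta\sqrt{N/t}$ has $A=2$.
- **AMSGrad.** Let $\hat v_0\le\hat v_1\le\dots\le G^2$ be the scalar second-moment estimates used in [1], with any averaging parameter, and let $\varepsilon>0$ be the safeguard. Set
$$\gamma_t=\frac{\eta(\sqrt{\hat v_0}+\varepsilon)}{2(\sqrt{\hat v_t}+\varepsilon)(1-(1-\beta)^t)} .$$
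Since $(1-(1-\beta)^t)^{-1}\le1+1/(\beta t)$, one may take $A=2(G+\varepsilon)/(\sqrt{\hat v_0}+\varepsilon)$ whenever $\beta N\ge1+\log N$. This condition adds at most $\mathcal O(n\log n)$ to $N$.

Thus the bounded-loss hypothesis in [1, Theorems 2 and 3] can be dropped. The cap acts only before time $N$, and Remark 4 gives the cost of omitting it.

### 3.5 Lower bound analysis

An algorithm, possibly randomized, is *zero-respecting* if its queries and output are supported on coordinates where an earlier subgradient was nonzero. Query $t$ is answered using $z_t$. Every instance of (1) is zero-respecting.

**Theorem 3.** *Let $L=\min\{\rho,\sqrt\mu\}$.*

*(a) Let $\tau\ge1$ be an integer, $L\Delta\le G^2$ and $\epsilon^2\le cL\Delta$. There is an instance satisfying Assumptions 1 and 2(b) on which every zero-respecting algorithm making at most $c\,\tau L\Delta G^2/\epsilon^4$ queries returns a point with $\|\partial_{+\mu}f(\hat w)\|>\epsilon$. For $\tau=1$, the instance also satisfies Assumption 2(a).*

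*(b) Let $2\epsilon\le G$ and $8\epsilon^2\le\sqrt\mu\,\Delta$. Fix $\beta$ and any deterministic rule that computes $\eta_t$ from the observed subgradients. There is a noiseless instance satisfying Assumption 1 on which the iterates of (1) have $\|\partial_{+\mu}f(w_t)\|>\epsilon$ for all $t\le\rho\Delta/(16\epsilon^2)$.*

The proof is in Appendix C.5. In the setting of (a), the first term of (2) dominates when $\rho\le\sqrt\mu\,G^2/\epsilon^2$ and $\epsilon^2\log^2(2+\mu/\rho^2)\le L\Delta$. The complexity is then $\Theta(\tau L\Delta G^2/\epsilon^4)$. For larger $\rho$ and $\tau=1$, part (b) shows that the second term cannot be improved by a different deterministic schedule or by a different choice of output iterate.

### 3.6 Comparison with prior results

| Method | Plain update | Data | Complexity |
|---|---|---|---|
| SGD [10] | yes | i.i.d. | $\max\{\rho,\sqrt\mu\}\epsilon^{-4}$ |
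| Online-to-nonconvex conversion [8; 23] | no | i.i.d. | $\sqrt\mu\,\epsilon^{-4}$ |
| SGDM [1] | yes | i.i.d. | $\sqrt\mu\,\epsilon^{-4}+\rho^2/\sqrt\mu$ |
| Corollary 1 | yes | i.i.d. or mixing | $\tau[\min\{\rho,\sqrt\mu\}\epsilon^{-4}+\rho\epsilon^{-2}+\epsilon^{-2}\log^2(2+\mu/\rho^2)]$ |

Table 1: Bounds translated to Definition 1, with $G=\Delta=1$. The second row does not need weak convexity.

- **Dependence on the radius.** The closest earlier results use recursive regularization: Allen-Zhu [3] for smooth objectives, including those with small negative curvature, and Davis and Drusvyatskiy [9] for nonsmooth convex ones. They solve a sequence of modified problems with independent data. Theorem 2 uses only a learning rate schedule.
- **Dependence on mixing.** Discarding most samples reduces mixing data to nearly independent data. That reduction changes the algorithm and costs an additional logarithm.
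- **Lower bounds.** Theorem 4 of [1] covers all randomized algorithms, but it assumes $\rho\ge\sqrt\mu$ and its oracle has only bounded variance. Theorem 3(a) is limited to zero-respecting algorithms. It uses Lipschitz losses, as the upper bound does, and it captures $\tau$.

## 4 FURTHER RELATED WORK

Finite-time guarantees for Goldstein stationarity begin with [22]. Mai and Johansson [21] analyze SGDM through the Moreau envelope. Our energy inequality extends those of [1; 21] to dependent data. Optimization with Markovian data has been studied for convex losses [12] and under gradient smoothness assumptions [2; 4; 11; 13].

Step decay is known to improve the last-iterate function value in convex problems [14; 16]. Our cooldown analysis compares SGDM with a proximal point path. Lemma 3, which describes that path, is a discrete form of Brézis's regularizing estimate [5], proved with a potential of the kind used by Güler [15].

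The construction for Theorem 3(a) adapts the chained blocks of Li and Pan [20] and Kornowski [19], replacing their inner chains by a sampled coordinate. Part (b) is a resisting-oracle argument in the spirit of [6; 18].

## 5 CONCLUSION

The leading cost of stationarity for SGDM is governed by $\tau\min\{\rho,\sqrt\mu\}$. Momentum makes the iterates predictable enough to handle dependent data, and a cooldown reaches radii below $\epsilon/\rho$ at polylogarithmic additive cost.

**Open questions.** We have not shown that the factor $\tau$ on the second term of (2) is necessary. It also remains to extend Theorem 3(a) beyond zero-respecting algorithms, and to choose the schedule without knowing $\rho$ and $\tau$.

## REFERENCES

[1] Anonymous. Momentum makes (adaptive) subgradient methods optimal for stochastic nonsmooth nonconvex optimization. ICLR 2027 submission.

[2] A. Alacaoglu and H. Lyu. Convergence of first-order methods for constrained nonconvex optimization with dependent data. ICML, 2023.

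[3] Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. NeurIPS, 2018.

[4] A. Beznosikov et al. First order methods with Markovian noise: From acceleration to variational inequalities. NeurIPS, 2023.

[5] H. Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[6] S. Chewi, S. Bubeck and A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. ALT, 2023.

[7] F. H. Clarke. *Optimization and Nonsmooth Analysis*. SIAM, 1990.

[8] A. Cutkosky, H. Mehta and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML, 2023.

[9] D. Davis and D. Drusvyatskiy. Complexity of finding near-stationary points of convex functions stochastically. arXiv:1802.08556, 2018.

[10] D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 2019.

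[11] R. Dorfman and K. Y. Levy. Adapting to mixing time in stochastic optimization with Markovian data. ICML, 2022.

[12] J. C. Duchi, A. Agarwal, M. Johansson and M. I. Jordan. Ergodic mirror descent. *SIAM J. Optim.*, 2012.

[13] M. Even. Stochastic gradient descent under Markovian sampling schemes. ICML, 2023.

[14] R. Ge, S. M. Kakade, R. Kidambi and P. Netrapalli. The step decay schedule. arXiv:1904.12838, 2019.

[15] O. Güler. On the convergence of the proximal point algorithm for convex minimization. *SIAM J. Control Optim.*, 1991.

[16] P. Jain, D. Nagaraj and P. Netrapalli. Making the last iterate of SGD information theoretically optimal. COLT, 2019.

[17] F. Ji and X.-T. Yuan. Derandomized online-to-non-convex conversion for stochastic weakly convex optimization. ICLR, 2026.

[18] M. Jordan, G. Kornowski, T. Lin, O. Shamir and M. Zampetakis. Deterministic nonsmooth nonconvex optimization. COLT, 2023.

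[19] G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.

[20] J. Li and S. Pan. Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246, 2026.

[21] V. V. Mai and M. Johansson. Convergence of a stochastic gradient method with momentum for non-smooth non-convex optimization. ICML, 2020.

[22] J. Zhang, H. Lin, S. Jegelka, S. Sra and A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. ICML, 2020.

[23] Q. Zhang and A. Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. ICML, 2024.

## A A DUAL PROPERTY OF $L_2$-REGULARIZED STATIONARITY

**Proposition 1.** *Let $\Phi=\|\partial_{+\mu}f(w)\|^2$. There is a vector $\xi$, depending continuously on $w$, such that $\|\xi\|^2\le\Phi\le G^2$ and*

$$2\langle\xi,g\rangle+\mu\|v-w\|^2\ge\Phi+\|\xi\|^2\qquad\text{for all }v\text{ and }g\in\partial f(v).$$

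*Proof.* The pairs $(\mathbb Eg,\mu\mathbb E\|v-w\|^2)$ with finite second entry form a convex subset of $\mathbb R^d\times[0,\infty)$. Let $(\xi,r)$ minimize $\|\xi\|^2+r$ over its closure. The minimum is $\Phi$, and taking $v=w$ shows $\Phi\le G^2$. First-order optimality gives $2\langle\xi,g-\xi\rangle+\mu\|v-w\|^2-r\ge0$, which is the stated inequality.

For continuity, consider

$$(\xi',w)\mapsto\inf_{v,\,g\in\partial f(v)}\{2\langle\xi',g\rangle+\mu\|v-w\|^2\}-\|\xi'\|^2 .$$

This function is continuous, since the infimum can be restricted to $\mu\|v-w\|^2\le4G\|\xi'\|$. It is at most $\Phi-\|\xi'-\xi\|^2$ and equals $\Phi$ at $\xi'=\xi$. Hence $\xi$ is its unique maximizer in $\xi'$. Being bounded, $\xi$ is continuous in $w$. □

## B PRELIMINARY LEMMAS

### B.1 Additional notation

In this appendix, Assumptions 1 and 2 hold and $\tau\beta\le\frac12$. The rates $\eta_t$ are positive, $\mathcal F_t$-measurable and nonincreasing, with $\rho\tau\eta_t\le1$ on the interval $[a:b]$ under consideration. Write $\mathbb E_a=\mathbb E[\,\cdot\mid\mathcal F_a]$ and

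$$\kappa_t=\frac{\eta_t\|m_t\|^2}{2\beta(1-\beta)},\qquad Q_t=\sum_{i=a}^{t-1}\eta_i\|m_i\|^2 .$$

We have $\|m_t\|\le G$ and

$$\hat g_t=m_{t-1}+(m_t-m_{t-1})/\beta. \tag{3}$$

For a sequence $(x_t)_{t=a}^b$, extended by $x_t=x_a$ for $t<a$, put

$$V_1(x)=\sum_{t=a+1}^b\|x_t-x_{t-1}\|,\qquad V_2(x)=\sum_{t=a+1}^b\|x_t-2x_{t-1}+x_{t-2}\| .$$

The iterates satisfy

$$\|\eta_{t+1}m_{t+1}-\eta_tm_t\|\le2\beta G\eta_{t+1}+(\eta_t-\eta_{t+1})\|m_t\|,\qquad\|m_t\|\le\|m_a\|+\beta G(t-a).$$

Summation by parts therefore gives

$$V_2(w)\le2\eta_a\|m_a\|+3\beta G\sum_{t=a}^{b-1}\eta_t. \tag{4}$$

### B.2 Two key lemmas

The first lemma takes the place of unbiasedness.

**Lemma 1.** *Let $(u_t)_{t=a}^b$ be bounded, with $u_a$ being $\mathcal F_a$-measurable and $u_t$ being $\mathcal F_{t-1}$-measurable for $t>a$. Define*

$$D_t=f(w_t)-f(u_t)-\langle\hat g_t,w_t-u_t\rangle-\tfrac\rho2\|w_t-u_t\|^2 .$$

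*For $r\in\{1,2\}$,*

$$\sum_{t=a+1}^b(\mathbb E_aD_t)_+\le2G\tau\|u_a-w_a\|+2G\tau^r\,\mathbb E_a[V_r(u)+V_r(w)].$$

*Proof.* Under Assumption 2(a), weak convexity of $f$ gives $\mathbb E_{t-1}D_t\le0$, and the claim follows.

Under Assumption 2(b), put $H_t=\ell(\cdot;z_t)-f$. Weak convexity of the loss gives $D_t\le H_t(u_t)-H_t(w_t)$. If $x,x'$ are $\mathcal F_s$-measurable and $s<t$, the mixing condition implies

$$|\mathbb E_s[H_t(x)-H_t(x')]|\le2G\phi_{t-s}\|x-x'\|. \tag{5}$$

Let $x$ be either of the sequences $u,w$. For $a\le s\le t$ define the predictor

$$x_{t|s}=x_s+(r-1)(t-s)(x_s-x_{s-1}).$$

Then $x_{t|a}=x_a$ and $x_{t|t}=x_t$. For $s>a$, both $x_{t|s}$ and $x_{t|s-1}$ are $\mathcal F_{s-1}$-measurable. Their difference is $(t-s+1)^{r-1}$ times the $r$-th backward difference of $x$ at $s$. Telescope in $s$, apply (5) with lag $t-s+1$, and sum over $t$:

$$\sum_t|\mathbb E_a[H_t(x_t)-H_t(x_a)]|\le2G\Big(\sum_kk^{r-1}\phi_k\Big)\mathbb E_aV_r(x)\le2G\tau^r\,\mathbb E_aV_r(x).$$

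Finally, (5) gives $\sum_t|\mathbb E_a[H_t(u_a)-H_t(w_a)]|\le2G\tau\|u_a-w_a\|$. Adding the three bounds proves the lemma. □

**Lemma 2 (Energy inequality).**

$$\mathbb E_a\big[f(w_b)+\kappa_b+\tfrac12Q_b\big]\le f(w_a)+\kappa_a+10\tau G\eta_a\|m_a\|+16\tau\beta G^2\,\mathbb E_a\sum_{t=a}^{b-1}\eta_t .$$

*Proof.* Expand $\|m_t\|^2$ and use $\eta_t\le\eta_{t-1}$ and $\beta\le\frac12$:

$$\kappa_t\le\kappa_{t-1}-\eta_{t-1}\|m_{t-1}\|^2+\eta_{t-1}\langle m_{t-1},\hat g_t\rangle+\beta G^2\eta_{t-1}. \tag{6}$$

Put $\tilde w_t=w_{\max\{t,a\}}$, $d_t=\tilde w_t-\tilde w_{t-1}$, $u_t=\tilde w_{t-\tau}$ and $V=V_2(w)$. Then $u_a=w_a$, $V_2(u)\le V$, $\|d_t\|\le V$ and $w_t-u_t=\sum_{i=0}^{\tau-1}d_{t-i}$. With sums over $t\in[a+1:b]$, it follows that

$$\sum_t\|w_t-u_t-\tau d_t\|\le\tfrac12\tau^2V,\qquad \rho\sum_t\|w_t-u_t\|^2\le\rho\tau^2\sum_t\|d_t\|^2\le\tau Q_b,$$

$$\sum_t[f(u_t)-f(w_t)]=\sum_{i=0}^{\tau-1}[f(w_a)-f(\tilde w_{b-i})]\le\tau[f(w_a)-f(w_b)]+\tfrac12G\tau^2V .$$

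Apply Lemma 1 with $r=2$, insert these three bounds, and divide by $\tau$. Since $d_t=-\eta_{t-1}m_{t-1}$ for $t>a$,

$$\mathbb E_a\sum_t\eta_{t-1}\langle m_{t-1},\hat g_t\rangle\le\mathbb E_a\big[f(w_a)-f(w_b)+\tfrac12Q_b+5G\tau V\big].$$

Sum (6) and use (4). □

### B.3 One stage of the cooldown

**Lemma 3 (Proximal path).** *Let $F:\mathbb R^d\to\mathbb R$ be convex and $p\in\partial F(y)$. Starting from $y_a$, let $y_{i+1}=\operatorname{prox}_{\eta_iF}(y_i)=y_i-\eta_iq_{i+1}$, so that $q_{i+1}\in\partial F(y_{i+1})$. Put $\sigma_t=\sum_{i=a}^{t-1}\eta_i$. For $t>a$,*

$$\|q_t\|^2\le\|p\|^2+\frac{\|y_a-y\|^2}{\sigma_t^2},\qquad\|y_t-y\|\le\|y_a-y\|+\sigma_t\|p\|,\qquad\sum_{i=a}^{t-1}\eta_i\|q_{i+1}\|^2\le F(y_a)-F(y_t).$$

*Proof.* Convexity gives $F(y_i)-F(y_{i+1})\ge\eta_i\|q_{i+1}\|^2$, which proves the third claim. The second follows from nonexpansiveness of the proximal map and $y=\operatorname{prox}_{\eta_iF}(y+\eta_ip)$.

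For the first, monotonicity of $\partial F$ gives $\|q_{i+1}\|^2\le\langle q_i,q_{i+1}\rangle$, so $\|q_i\|$ is nonincreasing. Let $\Psi_i=\sigma_i(F(y_i)-F(y))+\frac12\|y_i-y\|^2$. The descent inequality above and $F(y_{i+1})-F(y)\le\langle q_{i+1},y_{i+1}-y\rangle$ yield

$$\Psi_{i+1}-\Psi_i\le-\tfrac12(\sigma_{i+1}^2-\sigma_i^2)\|q_{i+1}\|^2 .$$

Hence $\Psi_t\le\frac12\|y_a-y\|^2-\frac12\sigma_t^2\|q_t\|^2$. On the other hand, $\Psi_t\ge\sigma_t\langle p,y_t-y\rangle+\frac12\|y_t-y\|^2\ge-\frac12\sigma_t^2\|p\|^2$. □

In the next lemma, $\mathbb E$ may be conditional on any $\mathcal F_s$ with $s\le a$. In that case "deterministic" means $\mathcal F_s$-measurable.

**Lemma 4.** *Let $\nu\ge1/\beta$ be an integer and $2\nu-1\le b-a\le3\nu$. Suppose the rates on $[a:b]$ are deterministic and lie in $[h,2h]$. Put $\lambda=h\nu$, and assume $\rho\lambda\le1/48$. Let $(y,p)$ be bounded and $\mathcal F_a$-measurable, with $p\in\partial f(y)$. Define*

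$$U=\mathbb E\Big[\|p\|^2+\frac{\|w_a-y\|^2}{\lambda^2}+\frac{B(w_a;y,p)+\kappa_a}{\lambda}\Big]+\tau\beta G^2,\qquad\theta=\frac1{\beta\nu}+\rho\lambda .$$

*For each $t\in J=[b-\nu+1:b]$ there is a bounded $\mathcal F_a$-measurable pair $(y_t,p_t)$, with $p_t\in\partial f(y_t)$, such that*

$$\mathbb E\|p_t\|^2+\tau\beta G^2\le(1+C\theta)U,\qquad\mathbb E\|w_t-y_t\|^2\le C\theta\lambda^2U. \tag{7}$$

*Moreover,*

$$\frac1\nu\sum_{t\in J}\mathbb E[B(w_t;y_t,p_t)+\kappa_t]\le C\theta\lambda U. \tag{8}$$

*Proof.* Write $X^2=\|p\|^2+\|w_a-y\|^2/\lambda^2$ with $X\ge0$, and $B_a=B(w_a;y,p)$. We use throughout that

$$\sum_{i=a}^{b-1}\eta_i\le6\lambda,\qquad h\le\beta\lambda,\qquad h/\beta\le\theta\lambda .$$

*Step 1: local energy.* For $t\in[a:b]$, Cauchy–Schwarz gives $\|w_t-w_a\|^2\le6\lambda Q_t$. Using $B(w_t;y,p)\ge0$,

$$f(w_a)-f(w_t)\le B_a+X\|w_t-w_a\|+\rho\|w_t-w_a\|^2+\rho\lambda^2X^2\le B_a+13\lambda X^2+\tfrac14Q_t .$$

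The last step uses $X\sqrt{6\lambda Q_t}\le12\lambda X^2+Q_t/8$ and $6\rho\lambda\le1/8$. The two error terms in Lemma 2 on $[a:t]$ are at most $C\lambda\tau\beta G^2$. That lemma therefore gives

$$\mathbb E[\kappa_t+Q_t]\le C\lambda U,\qquad\mathbb E\|m_t\|^2\le C\beta\lambda U/h,\qquad\mathbb E\|w_t-y\|^2\le C\lambda^2U. \tag{9}$$

*Step 2: comparison path.* The function $F=f+\frac\rho2\|\cdot-y\|^2$ is convex and $p\in\partial F(y)$. Apply Lemma 3 from $y_a=w_a$, and set $p_t=q_t-\rho(y_t-y)\in\partial f(y_t)$. Then $\|y_t-y\|\le7\lambda X$, and

$$\sum_{i=a}^{b-1}\eta_i\|q_{i+1}\|^2\le B_a+\langle p,w_a-y_b\rangle\le B_a+8\lambda X^2. \tag{10}$$

For $t\in J$ we have $\sigma_t\ge\lambda$. Thus $\|q_t\|\le X$ and $\|p_t\|\le(1+7\rho\lambda)X$, which proves the first part of (7).

*Step 3: tracking.* Let $e_t=w_t-y_t$ and $B_t=B(w_t;y_t,p_t)$ for $t>a$, and let $e_a=0$. Take $u_t=y_t$ in Lemma 1. The definitions give

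$$\langle\hat g_t-q_t,e_t\rangle=B_t-\rho\langle w_t-y,e_t\rangle-D_t .$$

Since $e_{i+1}=e_i-\eta_i(m_i-q_{i+1})$, we also have

$$\tfrac12\|e_{i+1}\|^2-\tfrac12\|e_i\|^2\le-\eta_i\langle m_i-q_{i+1},e_{i+1}\rangle .$$

Substitute for $m_i$ using (3), and sum over $i\in[a:t-1]$:

$$\tfrac12\|e_t\|^2+\sum_i\eta_iB_{i+1}\le\underbrace{\sum_i\eta_iD_{i+1}}_{I_1}+\underbrace{\rho\sum_i\eta_i\langle w_{i+1}-y,e_{i+1}\rangle}_{I_2}+\underbrace{\frac1\beta\sum_i\eta_i\langle m_{i+1}-m_i,e_{i+1}\rangle}_{I_3}.$$

Let $\bar e^2=\max_{i\in[a:b]}\mathbb E\|e_i\|^2$, which is finite.

By (9), (10) and Cauchy–Schwarz, $\mathbb E[V_1(w)+V_1(u)]\le C\lambda\sqrt U$. Also $\tau\beta G\le\sqrt{\tau\beta}\,G\le\sqrt U$. Lemma 1 with $r=1$ gives

$$\mathbb EI_1\le ChG\tau\lambda\sqrt U\le C(h/\beta)\lambda U\le C\theta\lambda^2U .$$

By (9) and $\rho\lambda\le\sqrt\theta$,

$$\mathbb EI_2\le C\rho\lambda^2\sqrt U\,\bar e\le C\lambda\sqrt{\theta U}\,\bar e .$$

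For the last term, summation by parts gives

$$\beta I_3=\eta_t\langle m_t,e_t\rangle+\sum_i(\eta_i-\eta_{i+1})\langle m_{i+1},e_{i+1}\rangle+\sum_i\eta_i^2\langle m_i,m_i-q_{i+1}\rangle .$$

The coefficients in the first two terms are nonnegative and sum to $\eta_a\le2h$. By (9) and (10),

$$\mathbb EI_3\le C\frac h\beta\sqrt{\frac{\beta\lambda U}{h}}\;\bar e+C\frac h\beta\lambda U\le C\lambda\sqrt{\theta U}\,\bar e+C\theta\lambda^2U .$$

Thus, for every $t\in[a:b]$,

$$\tfrac12\mathbb E\|e_t\|^2+h\sum_{i=a+1}^t\mathbb EB_i\le C\lambda\sqrt{\theta U}\,\bar e+C\theta\lambda^2U .$$

All $B_i$ are nonnegative, so maximizing over $t$ gives $\bar e^2\le C\theta\lambda^2U$. This completes (7). Taking $t=b$ and dividing by $h\nu=\lambda$ bounds the average of $\mathbb EB_t$ as required in (8). Finally, $\sum_{t\in J}\kappa_t\le Q_b/\beta+\kappa_b$, so (9) gives the rest of (8). □

## C PROOFS IN SECTION 3

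### C.1 The reference run

Run (1) with $\eta_t=\gamma_{\min\{t,2N\}}$. This run is independent of $S$, and it has the same $w_S,m_S,\gamma_S$ as Algorithm 1. Note that $1\le\beta n\le\frac32$.

Apply Lemma 2 with $a=1$, using $\|m_1\|\le\beta G$ and $\sum_{t\le3N}\eta_t\le3A\eta N$. Since $\eta_t\ge\eta/A$, we obtain

$$\max_{t\in[N:3N]}\mathbb E[f(w_t)-f^*+\kappa_t]\le CA\eta N\mathcal R,\qquad\sum_{t=N}^{3N}\mathbb E\|m_t\|^2\le CA^2N\mathcal R. \tag{11}$$

**Remark 4.** This is the only use of $\rho\tau\gamma_1\le1$. Suppose instead that $\rho\tau\gamma_{t_0}\le1$ for a deterministic $t_0\le N$. Start Lemma 2 at $t_0$ and use $\|m_t\|\le G\min\{1,\beta t\}$. Then (11), and hence both theorems, hold with $\Delta$ replaced by $\Delta+2G^2\,\mathbb E\sum_{t\le t_0}\gamma_t$.

### C.2 Proof of Theorem 1

Work with the reference run. Fix $a\in[N+1:2N]$ and $b=a+n\le3N$. Let $\Phi,\xi$ be given by Proposition 1 at $w_a$, and set $u_t=w_t-\tau\eta\xi$. By (4), $V_2(u)=V_2(w)\le7\eta G$. Lemma 1 with $r=2$ gives

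$$\sum_{t=a+1}^b\mathbb E_aD_t\le30\tau^2\eta G^2. \tag{12}$$

By Lebourg's mean value theorem [7, Theorem 2.3.7], $f(w_t)-f(u_t)=\tau\eta\langle g,\xi\rangle$ for some $g\in\partial f(v)$ with $v$ on the segment $[u_t,w_t]$. Proposition 1 yields

$$\frac{2D_t}{\tau\eta}\ge\Phi+(1-\rho\tau\eta-2\mu\tau^2\eta^2)\|\xi\|^2-2\mu\|w_t-w_a\|^2-2\langle\hat g_t,\xi\rangle .$$

We have $\rho\tau\eta\le1$, $2\mu\tau^2\eta^2\le2\tau^2\beta^2\le\frac12$ and $\|\xi\|^2\le\Phi$. The first two terms therefore sum to at least $\Phi/2$.

Let $\bar g=\frac1n\sum_{t=a+1}^b\hat g_t$. Average over $t$, and use (12) and $2\langle\bar g,\xi\rangle\le\Phi/4+4\|\bar g\|^2$:

$$\frac\Phi4\le4\,\mathbb E_a\|\bar g\|^2+\frac{2\mu}n\sum_{t=a+1}^b\mathbb E_a\|w_t-w_a\|^2+60\tau\beta G^2 .$$

By (3) and $\mu\eta^2\le\beta^2$,

$$\bar g=\frac1n\sum_{i=a}^{b-1}m_i+\frac{m_b-m_a}{\beta n},\qquad\mu\|w_t-w_a\|^2\le\beta^2n\sum_{i=a}^{b-1}\|m_i\|^2 .$$

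Consequently,

$$\mathbb E\Phi\le C\,\mathbb E\Big[\|m_a\|^2+\|m_b\|^2+\frac1n\sum_{i=a}^{b-1}\|m_i\|^2\Big]+C\tau\beta G^2 .$$

Average over $a$ and apply (11). □

### C.3 Proof of Theorem 2

*Step 1: a single-point certificate at time $S$.* Put $\lambda=\eta n$, so that $\rho\lambda\le\frac12$. The map $\operatorname{prox}_{\lambda f}$ is then single-valued and Lipschitz with constant $(1-\rho\lambda)^{-1}\le2$. Along the reference run, define

$$u_t=\operatorname{prox}_{\lambda f}(w_t),\qquad P_t=\frac{w_t-u_t}\lambda\in\partial f(u_t),\qquad\Gamma_t=f(w_t)-f(u_t)-\tfrac\lambda2\|P_t\|^2 .$$

Since $\Gamma_t=B(w_t;u_t,P_t)+\frac\lambda2(1-\rho\lambda)\|P_t\|^2$,

$$B(w_t;u_t,P_t)+\tfrac\lambda4\|P_t\|^2\le\Gamma_t\le f(w_t)-f^*. \tag{13}$$

Apply Lemma 1 on $[N:2N]$ with $r=1$. Here $D_t\ge\Gamma_t-\lambda\langle\hat g_t,P_t\rangle$, $\|u_N-w_N\|\le\lambda G$ and $V_1(u)+V_1(w)\le3N\eta G$. With sums over $t\in[N+1:2N]$,

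$$\frac1\lambda\sum_t\mathbb E\Gamma_t\le\sum_t\mathbb E\langle\hat g_t,P_t\rangle+8N\tau\beta G^2. \tag{14}$$

By (3) and summation by parts,

$$\sum_t\langle\hat g_t,P_t\rangle=\sum_t\langle m_{t-1},P_t\rangle-\frac1\beta\sum_t\langle m_{t-1},P_t-P_{t-1}\rangle+\frac{\langle m_{2N},P_{2N}\rangle-\langle m_N,P_N\rangle}\beta .$$

The three parts are controlled as follows.

- By (13), $\langle m_{t-1},P_t\rangle\le2\|m_{t-1}\|^2+\Gamma_t/(2\lambda)$.
- The Lipschitz bound gives $\|P_t-P_{t-1}\|\le3\eta\|m_{t-1}\|/\lambda\le3\beta\|m_{t-1}\|$.
- For $t\in\{N,2N\}$, (13) gives $|\langle m_t,P_t\rangle|/\beta\le(\|m_t\|^2+\|P_t\|^2)/(2\beta)\le[A\kappa_t+2(f(w_t)-f^*)]/\eta$.

Insert these bounds into (14) and use (11):

$$\mathbb E\big[\Gamma_S/\lambda+\|m_S\|^2\big]\le CA^2\mathcal R. \tag{15}$$

*Step 2: propagation through the cooldown.* Condition on $S$ and $\mathcal F_S$, so that all later rates are deterministic. For stage $k$, put

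$$h_k=2^{1-k}\gamma_S,\qquad\lambda_k=h_kn_k,\qquad\theta_k=\frac1{\beta n_k}+\rho\lambda_k .$$

Then $\lambda_{k+1}\ge\lambda_k/2$ and $\lambda_k\le k^22^{1-k}\lambda$. The sequence $k^22^{1-k}$ has maximum $9/4$ and sum $12$, and $\rho\lambda\le3/400$. Hence $\rho\lambda_k\le1/48$ and

$$\sum_{k=1}^K\theta_k\le\sum_{k=1}^K\Big(\frac1{k^2}+\frac1K\Big)+12\rho\lambda\le3 .$$

We apply Lemma 4 once per stage, with $\nu=n_k$, $h=h_k$ and $b$ the last index of stage $k$. Let $U_k$ be the corresponding value of $U$.

For $k=1$, start at $a=S$ with the pair $(u_S,P_S)$. Since $\lambda_1\ge\lambda/A$ and $\kappa_S/\lambda_1\le\|m_S\|^2$, (13) gives

$$U_1\le CA^2\Gamma_S/\lambda+\|m_S\|^2+\tau\beta G^2. \tag{16}$$

After stage $k<K$, choose the first $t\in J$ whose summand in (8) is at most the average. This index is deterministic under the conditioning. Start the next application at $a=t$ with the pair $(y_t,p_t)$. The new interval has length between $2n_{k+1}$ and $3n_{k+1}$, and its rates lie in $[h_{k+1},2h_{k+1}]$. By (7), (8) and $\lambda_{k+1}\ge\lambda_k/2$,

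$$U_{k+1}\le(1+C\theta_k)U_k .$$

Therefore $U_K\le e^{3C}U_1$. In the final stage, $\lambda_K\le3K2^{-K}\eta/\beta$, so $\mu\le\lambda_K^{-2}$. Using (7) at $t=T$,

$$\mathbb E\big[\|p_T\|^2+\mu\|w_T-y_T\|^2\ \big|\ S,\mathcal F_S\big]\le CU_1 .$$

Take expectations and apply (15) and (16). □

### C.4 Proof of Corollary 1

The parameters satisfy $\tau\beta\le\frac12$, $N\ge n$ and $\mathcal R\le2c_A\epsilon^2$.

If $\sqrt\mu\le200\rho$, then $\eta\le\beta/\sqrt\mu$ and Theorem 1 applies. Otherwise $\eta=\beta/(200\rho)$, and

$$\frac{4^K(200\rho)^2}{9K^2}\ge2^K\rho^2\ge\mu,$$

so Theorem 2 applies. In both cases the error is at most $\epsilon^2$ when $c$ is small enough. Substituting the parameters into $2N+2K^2n$ gives (2). □

### C.5 Proof of Theorem 3

Symbols introduced in this proof are local to it.

**Part (a).** *Construction.* Let $n$ be a multiple of 8 and $2\le M\le n$. Equip $\mathbb R^{M\times n}$ with the inner product $\frac1n\sum_{j,i}x_{ji}x'_{ji}$. Rescaling the coordinates turns it into the standard one without changing supports. Let $|\cdot|$ denote the ordinary Euclidean norm on $\mathbb R^M$.

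Let $\zeta(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Then $0\le\zeta'\le\frac32$, $\zeta'(0)=0$, and $\zeta'$ is 6-Lipschitz. With $\psi_0=1$, define

$$\psi_j(x)=\frac1n\sum_i\zeta(x_{ji}),\qquad\chi_j(x)=\zeta(8\psi_{j-1}(x)-1),\qquad s^i_j(x)=\chi_j(x)-x_{ji}-\tfrac14,$$

$$\ell(x;i)=|s^i(x)_+|-12\sum_{j=1}^M\psi_j(x).$$

Let $\mathcal D$ be uniform on $[1:n]$. The stream draws independent indices and repeats each for a *period* of $\tau$ steps. Thus $\phi_k=\mathbf 1\{k<\tau\}$ is admissible in Assumption 2(b).

*Regularity.* Write $|s_+|=\max\{\omega\cdot s:\omega\ge0,\ |\omega|\le1\}$. For fixed $\omega$, the resulting function of $x$ is affine plus a sum of functions of single rows. Their gradients are $C_0$-Lipschitz for a universal $C_0\ge100$. Hence $\ell(\cdot;i)$ is $C_0$-weakly convex.

By the subdifferential formula for a maximum, the subgradients of $\ell(\cdot;i)$ have entries

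$$\hat g_{jk}=-n\omega_j\mathbf 1\{k=i\}-\big[12-8\omega_{j+1}\zeta'(8\psi_j-1)\big]\zeta'(x_{jk}), \tag{17}$$

where $\omega$ is a maximizer and $\omega_{M+1}=0$. The bracket lies in $[0,12]$, so the Lipschitz constant is at most $\sqrt n+18\sqrt M\le19\sqrt n$. Also $f(0)-f^*\le\frac34+12M\le13M$. The sum rule gives $\partial f=\frac1n\sum_i\partial\ell(\cdot;i)$, so Assumption 2(a) holds when $\tau=1$.

*Rows are discovered slowly.* Suppose $x_{jk}=0$. By (17), $\hat g_{jk}\ne0$ requires $k=i$ and $\omega_j>0$, and the latter forces $s^i_j(x)\ge0$. For $j\ge2$ this implies $\psi_{j-1}(x)>1/8$, so row $j-1$ has more than $n/8$ nonzero entries.

Each row therefore gains at most one new coordinate per period, and row $j$ is first touched at least $n/8$ periods after row $j-1$. After at most $\tau(M-1)n/8$ queries, row $M$ of the output is zero.

*Such outputs are not stationary.* Let row $M$ of $x$ vanish, and let $j$ be the first index with $\psi_j(x)<\frac14$. Then $\chi_j(x)=1$. Since $\zeta(\frac12)=\frac12$, the set $I=\{i:x_{ji}<\frac12\}$ has at least $n/2$ elements. For $i\in I$ we have $r_i:=|s^i(x)_+|\ge\frac14$. Let $e$ have column $s^i(x)_+/r_i$ for $i\in I$, and zero columns elsewhere. Then $e\ge0$ and $\|e\|\le1$.

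Take any $v$ and $g\in\partial f(v)$. By (17), column $i$ of $-g$ dominates, entry by entry, a maximizer $\omega^i$ for $s^i(v)$. With $d_i=|s^i(v)-s^i(x)|$,

$$\omega^i\cdot s^i(x)_+\ge\omega^i\cdot s^i(x)\ge|s^i(v)_+|-d_i\ge r_i-2d_i .$$

Each $\chi_{j+1}$ is an 18-Lipschitz function of row $j$, so $(\frac1n\sum_id_i^2)^{1/2}\le19\|v-x\|$. It follows that

$$\langle-g,e\rangle\ge\frac1n\sum_{i\in I}(1-8d_i)\ge\frac12-152\|v-x\| .$$

Every random pair $(v,g)$ thus satisfies $\|\mathbb Eg\|+152\,\mathbb E\|v-x\|\ge\frac12$. By Cauchy–Schwarz, $\|\partial_{+1}f(x)\|\ge1/306$.

*Scaling.* Put $\alpha=612\epsilon$ and $L'=L/C_0$. Use the losses $(\alpha^2/L')\,\ell(L'w/\alpha;i)$ with

$$n=8\Big\lfloor\frac{G^2}{8\cdot19^2\alpha^2}\Big\rfloor,\qquad M=\Big\lfloor\frac{L'\Delta}{13\alpha^2}\Big\rfloor .$$

For small $c$, the hypotheses give $2\le M\le n$. The scaled losses are $G$-Lipschitz and $\rho$-weakly convex, and the gap is at most $\Delta$. Since $L'^2\le\mu$, the stationarity measure at the output is at least $\alpha/306=2\epsilon$. Finally, $\tau(M-1)n/8\ge c\tau L\Delta G^2/\epsilon^4$.

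**Part (b).** Let $\alpha=2\epsilon$ and $T=\lfloor\rho\Delta/(4\alpha^2)\rfloor$, and assume $T\ge1$. In $\mathbb R^2$, feed the method the constant vector $(-\alpha,0)$. It produces points $(x_t,0)$. Define

$$\psi(u)=\int_0^u\max_{t\le T}\Big(1-\frac{\rho}{2\alpha}|v-x_t|\Big)_+dv,\qquad f_0(x,y)=-\alpha y-\alpha\psi(x-y),\qquad f=\max\{f_0,-\Delta\}.$$

The gradient $\nabla f_0=-\alpha(\psi',1-\psi')$ has norm at most $\alpha$ and is $\rho$-Lipschitz, so $f$ satisfies Assumption 1. Since $|\psi|\le2\alpha T/\rho$, we have $f_0(x_t,0)\ge-\Delta/2$ and $\nabla f(x_t,0)=(-\alpha,0)$ for $t\le T$. These points are therefore the actual iterates on $f$.

The set $\{f_0\le-\Delta\}$ is at distance at least $\Delta/(2\alpha)$ from each of them. Every subgradient $g$ of $f$ satisfies $\langle-g,(1,1)\rangle\ge0$, and this inner product equals $\alpha$ outside that set. If $v$ lies in the set with probability $\pi$, then

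$$\|\mathbb Eg\|^2+\mu\,\mathbb E\|v-w_t\|^2\ge\frac{(1-\pi)^2\alpha^2}2+\frac{\pi\mu\Delta^2}{4\alpha^2}\ge\alpha^2\Big(\frac{(1-\pi)^2}2+\pi\Big)\ge2\epsilon^2,$$

where we used $\sqrt\mu\,\Delta\ge2\alpha^2$. □
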